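# Optimal Random Run Lengths for Nearly-Periodic MCMC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reversible Markov chain with small asymptotic variance becomes a good sampler when it is stopped after a suitable random number of iterations. We determine how well this can be done in the worst case, knowing only that the non-trivial spectrum lies in $[-1,\Lambda]$ for a fixed $0\le\Lambda<1$. The least expected number of iterations that reduces the $L^2$ error by a factor $\epsilon$ is
$$n_0+(a+o(1))\left(\tfrac12\,\vartheta(-\Lambda)^4\,n_0\right)^{1/3},\qquad n_0=\frac{\vartheta(\Lambda)^2}{\pi}\log\frac1\epsilon ,$$
as $\epsilon\to0$. Here $\vartheta(q)=\sum_{k\in\mathbf Z}q^{k^2}$, and $-a$ is the largest zero of the Airy function. For $\Lambda=0$ the limiting error factor per iteration is thus $e^{-\pi}$, against $1/4$ for Rosenthal's binomial modification. We also find the optimal rate when the run length is capped. Finally, on a continuous state space and from a warm start, we show that adaptive black-box samplers do no better in total variation.

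## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain whose kernel $P$ is reversible with respect to $\pi(\cdot)$, and let $P_0$ be the restriction of $P$ to the mean-zero functions in $L^2(\pi)$. For $0\le\Lambda<1$, let $\mathcal C_\Lambda$ be the class of such chains with spectrum $\sigma(P_0)\subseteq[-1,\Lambda]$. By the formula of Kipnis and Varadhan (1986), these are the chains for which every $u\in L^2(\pi)$ has asymptotic variance at most $V\,\mathbf{Var}_\pi(u)$, where
$$V=\frac{1+\Lambda}{1-\Lambda}.$$
Such a chain may have spectrum at or near $-1$, so $X_n$ may converge in distribution slowly or not at all.

Rosenthal (2003) studied the remedy of reporting $X_T$, where $T\sim\mu$ is independent of the chain. This gives the *sampled chain* $P^\mu=\sum_k\mu\{k\}P^k$. His Theorem 3 shows that the *binomial modification*, $T\sim\mathrm{Binomial}(2n,1/2)$, contracts the $L^2$ error by $((1+\Lambda)/2)^{2n}$ at an expected cost of $n$ iterations. His Theorem 4 shows that taking $T$ uniform on $\{n,n+1\}$ guarantees only a factor of order $1/n$. He closes by asking how $\mu$ should be chosen, and recommends the binomial modification as a default.

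Here we find the limit of this method over all $\mu$. The leading term in the optimal cost is given by a theta function (Theorem 2), and the second term by an Airy zero (Theorem 3). The lower bounds are matched by explicit distributions. They also hold for samplers that inspect, branch and backtrack their trajectories (Theorem 8).

Later work on near-periodicity has compared particular modifications in total variation, namely the lazy, continuous-time and two-step averaged chains (Chen and Saloff-Coste, 2013; Peres and Sousi, 2015; Hermon and Peres, 2017). With signed weights, the best combination of powers of $P$ comes from Chebyshev polynomials (Golub and Varga, 1961; Saldi, 2024), but signed weights do not produce a sample. Barré, Taylor and d'Aspremont (2020) bound the $\ell^1$ norm of the weights, for a non-negative spectrum.

The closest analytic result we know is that of Bergweiler and Eremenko (2015), which builds on De Angelis (2003). They show that the inequality $|p(z)|\le p(|z|)$ and conjugation symmetry are the only restrictions that positive coefficients place on limiting zero distributions. This suggests that the leading constants in our lower bounds should be attainable, but it supplies no error terms. Our constructions are different, and Theorem 3 measures a further cost of positivity at the next order.

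## 2. A two-state example.

Let $\mathcal X=\{1,2\}$ and
$$P=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},$$
where $\lambda\in[-1,0]$ is unknown. From either state, $X_T$ is at total variation distance $\frac12|\mathbf E\lambda^T|$ from uniform. If $T$ is a sum of independent blocks, then the factors $\mathbf E\lambda^T$ multiply and the expected costs add. Blocks can therefore be compared by their worst factor per expected iteration.

The binomial modification uses blocks of length $0$ or $1$ with equal probabilities. The worst factor is $1/2$ and the cost is $1/2$, giving $1/4$ per iteration. Probabilities $(1,2)/3$ improve this to $3^{-3/2}\doteq0.192$.

Next take lengths $0,1,2$ with probabilities $(1,8,8)/17$. Since $|1+8\lambda+8\lambda^2|\le1$ on $[-1,0]$, the worst factor is $1/17$ and the cost is $24/17$. This gives about $0.134$ per iteration.

We shall see that the infimum over all blocks is $e^{-\pi}\doteq0.043$, and that no block attains it.

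## 3. The spectrum of $P^\mu$.

For a probability measure $\mu$ on the non-negative integers, write
$$p_\mu(z)=\sum_k\mu\{k\}z^k,\qquad m(\mu)=\sum_kk\,\mu\{k\},\qquad R_\Lambda(\mu)=\max_{-1\le\lambda\le\Lambda}|p_\mu(\lambda)|.$$
Let $r(P_0^\mu)$ be the spectral radius of $P^\mu$ on mean-zero functions, which is also its operator norm there. (Proofs are collected in the Appendix.)

**Proposition 1.** *Let $0\le\Lambda<1$ and $K_\Lambda=\{z\in\mathbf C:|z|\le\Lambda\}\cup[-1,0]$. Then*
$$\sup_{P\in\mathcal C_\Lambda}r(P^\mu_0)\;=\;R_\Lambda(\mu)\;=\;\max_{z\in K_\Lambda}|p_\mu(z)|.$$

So although the spectrum is real, the relevant set is a disc with a segment attached. We wish to compute
$$n_\Lambda(\epsilon)=\inf\{m(\mu):R_\Lambda(\mu)\le\epsilon\}.$$
When $0<m(\mu)<\infty$ we also write
$$rate_\Lambda(\mu)=\frac{-\log R_\Lambda(\mu)}{m(\mu)} .$$
This is the guaranteed convergence rate of $(P^\mu)^n$ per expected iteration of $P$. The binomial modification has rate $2\log(1+1/V)$.

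## 4. Optimal modifications.

Put
$$\kappa=\frac{\vartheta(\Lambda)^2}{\pi},\qquad \beta=\frac{\vartheta(-\Lambda)^4}{2},\qquad\text{where }\ \vartheta(q)=1+2\sum_{k\ge1}q^{k^2}.$$
Both constants are positive. Our first result holds uniformly in $\Lambda$ and $\epsilon$.

**Theorem 2.** *Let $0\le\Lambda<1$ and $0<\epsilon<1$. Set $n_0=\kappa\log(1/\epsilon)$ and $n_1=n_0+3\kappa$. Then*
$$n_0\;\le\;n_\Lambda(\epsilon)\;\le\;n_1+5\,n_1^{1/3}.$$

The cube root is necessary, and its coefficient can be found. Let $-a=-2.33810\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 3.** *For fixed $0\le\Lambda<1$, as $\epsilon\to0$,*
$$n_\Lambda(\epsilon)=n_0+(a+o(1))\,(\beta n_0)^{1/3}.$$

**Corollary 4.** *For $0\le\Lambda<1$, we have $\sup_\mu rate_\Lambda(\mu)=\pi/\vartheta(\Lambda)^2$. The supremum is not attained.*

The upper bounds come from the following distributions. Define
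$$G(w)=\frac4\pi\arctan w+\frac4\pi\sum_{k=1}^\infty\left[\arctan(\Lambda^kw)-\arctan(\Lambda^k/w)\right],\tag{1}$$
omitting the sum if $\Lambda=0$. Choose $N>0$ and a real polynomial $h(w)=\sum h_kw^k$ with $\sum h_k^2=1$. Set $g(w)=\frac12(1+w^2)h(w)$, and expand
$$f(w)=g(w)\,e^{NG(w)/2}=\sum_{k\in\mathbf Z}f_kw^k,\qquad\sqrt\Lambda\le|w|<1 .$$
The $f_k$ are real, and we take
$$\mu\{k\}=f_k^2/Z\quad(k\ge0),\qquad Z=\sum_{k\ge0}f_k^2 .\tag{2}$$

Squaring makes the weights non-negative. It also controls the negative spectrum. Indeed $G$ is odd, so the exponential cancels from $f(w)f(-w)$. By Parseval's identity, $\sum f_k^2\lambda^k$ then stays bounded on $[-1,-\Lambda]$, although $Z$ is of order $e^N$. The polynomial $h$ serves to concentrate $f$ near $w=1$.

**Remark 5.** Let $\Lambda=e^{-\ell}$. If the spectrum were known to lie in $[-\Lambda,\Lambda]$, then the unmodified chain would have rate $\ell$, which is optimal by Jensen's inequality. Jacobi's transformation of $\vartheta$ gives
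$$\kappa=\ell^{-1}\,\vartheta\big(e^{-\pi^2/\ell}\big)^2 .\tag{3}$$
So protection against near-periodicity always has a cost. However, as $\ell\to0$ the unavoidable relative loss of rate is only about $4e^{-\pi^2/\ell}$. The relative loss of the binomial modification is about $\ell/4$.

## 5. Bounds for capped, untuned and adaptive runs.

The run lengths (2) need not be bounded. Suppose instead that no run may exceed $n$ iterations.

**Theorem 6.** *Let $0\le\Lambda<1$ and $\gamma=2\operatorname{arcsinh}(1/V)$. For every integer $n\ge1$,*
$$e^{-\gamma n}\;\le\;\min\{R_\Lambda(\mu):\mu\{0,\ldots,n\}=1\}\;\le\;6\sqrt n\,e^{-\gamma n}.$$

Since $\operatorname{arcsinh}x>\log(1+x)$ for $x>0$, a run of *at most* $n$ iterations can achieve a better exponential rate than the binomial modification achieves with *mean* $n$.

Next, a bound on $\Lambda$ may be unavailable. We can then use the distributions designed for $\Lambda=0$.

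**Theorem 7.** *Let $0\le\Lambda<1$. If $0<m(\mu)<\infty$, then $rate_\Lambda(\mu)\ge\frac2\pi\arcsin(1/V)\,rate_0(\mu)$. If $rate_0(\mu_j)\to\pi$, then $rate_\Lambda(\mu_j)\to2\arcsin(1/V)$.*

Hence a single sequence of distributions, chosen without knowing $\Lambda$, has a limiting rate above the binomial rate for every $\Lambda\in[0,1)$. No sequence is optimal for all $\Lambda$ at once, since $2\arcsin(1/V)<1/\kappa$ at $\Lambda=0.1$ (see Table 1).

Finally, we allow the run to depend on what is observed. A *black-box sampler* is a measurable rule that is given an initial state $X_0\sim\rho$ and an independent random seed. Having seen $X_0,\ldots,X_{i-1}$, it does one of two things:

1. It selects an index $j(i)<i$ and receives a fresh draw $X_i\sim P(X_{j(i)},\cdot)$.
2. It stops and outputs one of the states it has seen.

Call the sampler *$\epsilon$-accurate* if it stops almost surely, with output within $\epsilon$ of $\pi(\cdot)$ in total variation, for every $P\in\mathcal C_\Lambda$ on $\mathcal X$ and every $\rho(\cdot)\le2\pi(\cdot)$. Its *cost* is the supremum, over these $P$ and $\rho$, of the expected number of draws.

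**Theorem 8.** *Let $\mathcal X=[0,1)$, $0\le\Lambda<1$ and $0<\epsilon<1/2$. The infimum of the costs of $\epsilon$-accurate black-box samplers equals $n_\Lambda(2\epsilon)$. Moreover, some $\epsilon$-accurate sampler makes at most $n$ draws if and only if $R_\Lambda(\mu)\le2\epsilon$ for some $\mu$ on $\{0,\ldots,n\}$.*

Thus Theorems 2, 3 and 6 also describe the best adaptive samplers. The size of the state space matters here: on a finite space a sampler can learn from repeated visits (Lovász and Winkler, 1995; Benjamini and Morris, 2007).

## 6. Examples.

**Example 1.** *A comparison of rates.*

Table 1 evaluates the rates above. It also includes the lazy chain with holding probability $(1-\Lambda)/(3-\Lambda)$. This choice balances the two ends of the spectrum and has rate $\frac{3-\Lambda}2\log\frac{3-\Lambda}{1+\Lambda}$.

| $\Lambda$ | binomial | tuned lazy | capped (Thm 6) | untuned (Thm 7) | optimal, $1/\kappa$ | $\log(1/\Lambda)$ |
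|---|---|---|---|---|---|---|
| 0 | 1.3863 | 1.6479 | 1.7627 | 3.1416 | 3.1416 | $\infty$ |
| 0.1 | 1.1957 | 1.4056 | 1.4936 | 1.9165 | 2.1809 | 2.3026 |
| 0.5 | 0.5754 | 0.6385 | 0.6549 | 0.6797 | 0.6931 | 0.6931 |
| 0.9 | 0.1026 | 0.1051 | 0.1052 | 0.1053 | 0.1054 | 0.1054 |

*Table 1. Guaranteed rates over $\mathcal C_\Lambda$. The capped rate is per permitted iteration, and the others are per expected iteration. The last column is the benchmark of Remark 5.*

**Example 2.** *Antithetic chains.*

Let $\Lambda=0$, so that the chain estimates every functional at least as well as independent sampling. As $\epsilon\to0$, the binomial modification uses $\pi/\log4\doteq2.27$ times as many iterations as necessary.

The weights (2) are easy to compute in this case. The coefficients of $e^{NG/2}$ satisfy $c_0=1$, $c_1=t$ and $(k+1)c_{k+1}=tc_k-(k-1)c_{k-1}$, where $t=2N/\pi$.

The distribution constructed for Theorem 6 is $\mu\{k\}\propto\binom nk\binom{n+k}k$, and it has $R_0(\mu)=\mu\{0\}$. With $n=10$ it gives the factor $1/8097453$ in at most ten iterations. The binomial modification gives $1/1048576$, using ten iterations on average and up to twenty.

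**Example 3.** *A trans-dimensional algorithm.*

Example 5 of Rosenthal (2003) is a Metropolis-Hastings chain that jumps between an atom of mass $p$ and a continuous component. Take the proposal density equal to the target density of that component. Separating the functions that are constant on each part from their orthogonal complement, we find
$$\sigma(P_0)=\Big\{\tfrac{1-2p}{1-p},\,-\tfrac p{1-p}\Big\}\quad(p\le\tfrac12),\qquad\sigma(P_0)=\Big\{0,\,-\tfrac{1-p}p\Big\}\quad(p\ge\tfrac12).$$
Suppose we know only that $1/3\le p<1$. These spectra then fill out $[-1,1/2]$ exactly. So $R_{1/2}(\mu)$ is the true worst-case spectral radius for this one algorithm, and the binomial modification uses about 20% more iterations than an optimal run length.

## 7. Discussion and Conclusion.

We have determined, to two terms, the cost of converting a bound on asymptotic variance into distributional convergence by means of a random run length. When $\Lambda$ is near 1, the results support Rosenthal's recommendation, since no black-box sampler improves the binomial rate by more than a relative amount of order $1-\Lambda$. For antithetic chains the rate can be more than doubled.

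Our results are worst-case statements about reversible chains, and a particular chain may allow faster sampling. We have not shown that Theorem 3 is uniform in $\Lambda$. Nor have we determined the best compromise between different values of $\Lambda$ when $\Lambda$ is unknown.

## Appendix: Proofs of Theoretical Results

Formulas for special functions are cited from Olver et al. (2010), abbreviated DLMF.

**Proof of Proposition 1.** By the spectral theorem, $r(P_0^\mu)=\max_{\sigma(P_0)}|p_\mu|$. The matrix in Section 2 realises each $\lambda\in[-1,\Lambda]$, which gives the first equality. The second holds because $|p_\mu(z)|\le p_\mu(\Lambda)$ for $|z|\le\Lambda$. ∎

For Theorem 2 we need three lemmas. Let
$$\mathcal A=\{\sqrt\Lambda\le|w|<1\},\qquad\Omega=\{\sqrt\Lambda<|w|<1,\ \operatorname{Re}w>0\},\qquad b(t)=\frac{4t}{(1+t)^2}.$$

**Lemma 9.** *The function $G$ is odd, real on the real axis, and holomorphic near $\overline{\mathcal A}\setminus\{\pm i\}$. Both $\operatorname{Re}G$ and $(1+w^2)G'$ are bounded on $\mathcal A$. Furthermore:*

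*(i) $\operatorname{Re}G=0$ on $|w|=\sqrt\Lambda$ and on the imaginary axis in $\mathcal A$. Also $\operatorname{Re}G(e^{i\phi})=\operatorname{sign}\cos\phi$ when $\cos\phi\ne0$.*

*(ii) For $\cos\phi\neq0$, the quantity $D(\phi)=\frac12e^{i\phi}G'(e^{i\phi})$ is real, and $0<D(\phi)\cos\phi\le\kappa$. As $\phi\to0$, $D(\phi)=\kappa(1+\beta\phi^2)+O(\phi^4)$.*

**Proof.** For $\Lambda>0$, the sum in (1) is holomorphic on $\Lambda<|w|<1/\Lambda$ and purely imaginary on $|w|=1$. Also
$$\operatorname{Re}\arctan w=\tfrac12\arctan\frac{2\operatorname{Re}w}{1-|w|^2},\qquad|w|<1 .$$
This gives the opening assertions and the values on the unit circle. Since $G$ is odd with real coefficients, it is purely imaginary on the imaginary axis. Regrouping (1) gives
$$G(w)=\frac4\pi\sum_{k\ge0}\left[\arctan(\Lambda^kw)-\arctan(\Lambda^k\cdot\Lambda/w)\right].$$
This is purely imaginary when $\Lambda/w=\bar w$. If $\Lambda=0$, we have simply $G(0)=0$. This proves (i).

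For $\Lambda=0$ we have $D(\phi)=1/(\pi\cos\phi)$, and (ii) is clear. Otherwise, expanding the arctangents gives
$$\pi D(\phi)=\frac1{\cos\phi}+4\sum_{j\ge0}\frac{(-1)^j\Lambda^{2j+1}}{1-\Lambda^{2j+1}}\cos(2j+1)\phi .$$
The right side is the Fourier expansion of $\vartheta(\Lambda)^2\operatorname{dc}(\vartheta(\Lambda)^2\phi)$, where dc is the Jacobi elliptic function with nome $\Lambda$ (DLMF §22.11). Writing dc as a quotient of theta products (DLMF §§22.2, 20.5), we get
$$D(\phi)=\kappa\operatorname{dc}\big(\vartheta(\Lambda)^2\phi\big)=\frac\kappa{\cos\phi}\prod_{j\ge1}\frac{1-b(\Lambda^{2j-1})\sin^2\phi}{1-b(\Lambda^{2j})\sin^2\phi}.$$
Each factor in the product lies in $(0,1]$, because $b$ increases from 0 to 1 on $[0,1]$. Finally, $\operatorname{dc}(x)=1+\frac12k'^2x^2+O(x^4)$, where the complementary modulus is $k'=\vartheta(-\Lambda)^2/\vartheta(\Lambda)^2$. ∎

Since $G(1)=1$, part (ii) gives, for complex $\zeta\to0$,
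$$G(e^\zeta)=1+2\kappa\zeta-\tfrac23\kappa\beta\zeta^3+O(|\zeta|^5).\tag{4}$$

The next lemma is a case of the classical two-constants theorem. Estimates of this type were applied to polynomials with restricted coefficients by Borwein, Erdélyi and Kós (1999).

**Lemma 10.** *If $L>0$ and $R_\Lambda(\mu)\le e^{-L}$, then $|p_\mu(w^2)|\le e^{L(\operatorname{Re}G(w)-1)}$ for all $w\in\Omega$.*

**Proof.** The function $\log|p_\mu(w^2)|+L(1-\operatorname{Re}G(w))$ is subharmonic and bounded above on $\Omega$. On the outer arc, $|p_\mu(w^2)|\le1$ and $\operatorname{Re}G=1$. On the rest of the boundary, apart from $\pm i$, we have $w^2\in K_\Lambda$ and $\operatorname{Re}G=0$. By Proposition 1, the boundary values are therefore at most 0, except possibly at two points. The extended maximum principle (Ransford, 1995, Theorem 3.6.9) gives the claim. ∎

Write $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^\pi u\,d\phi$, where $w=e^{i\phi}$. Let $\langle u\rangle_+$ and $\langle u\rangle_-$ be the contributions from $\cos\phi>0$ and $\cos\phi<0$. For the construction (2), set
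$$\alpha=\langle|g|^2\rangle_+,\qquad\mathcal E=\langle|1-w|^2|h|^2\rangle=\sum_{k\in\mathbf Z}(h_k-h_{k-1})^2,\qquad S=\sum_{k\in\mathbf Z}f_k^2 .$$
On the unit circle, $|g|=|\cos\phi|\,|h|$ and $\max(\cos\phi,0)^2\ge2\cos\phi-1=1-|1-w|^2$. Hence
$$1-\mathcal E\le\alpha\le\langle|g|^2\rangle\le1 .\tag{5}$$

**Lemma 11.** *We have $\alpha e^N\le S=\langle e^{N\operatorname{sign}\cos\phi}|g|^2\rangle\le Z+1$. If $Z>0$, then the distribution (2) satisfies $R_\Lambda(\mu)\le2/Z$ and*
$$Z\,m(\mu)\le\big\langle e^{N\operatorname{sign}\cos\phi}\operatorname{Re}(wg'\bar g)\big\rangle+Ne^N\langle|g|^2D\rangle_++\kappa/e .\tag{6}$$

**Proof.** If $\Lambda=0$, then $f_k=0$ for $k<0$, and those terms are omitted below. On $|w|=\sqrt\Lambda$ we have $|f|=|g|$, so Parseval's identity gives
$$\sum_{k\in\mathbf Z}f_k^2\Lambda^k=\sum_kg_k^2\Lambda^k\le1 .\tag{7}$$
In particular $\sum_{k<0}f_k^2\le1$. Since $f$ is bounded on $\mathcal A$, we may apply Parseval's identity on $|w|=r$ and let $r\uparrow1$. With Lemma 9(i), this proves the first assertion.

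For $\sqrt\Lambda\le r<1$, the oddness of $G$ and the Cauchy-Schwarz inequality give
$$\Big|\sum_{k\in\mathbf Z}f_k^2(-r^2)^k\Big|=\big|\big\langle f(rw)\overline{f(-rw)}\big\rangle\big|\le\big\langle|g(rw)|\,|g(-rw)|\big\rangle\le1 .$$
By (7), the terms with $k<0$ contribute at most 1 in absolute value. So $Z|p_\mu|\le2$ on $(-1,-\Lambda]$, and at $-1$ by continuity. On $[-\Lambda,\Lambda]$, (7) gives $Z|p_\mu|\le1$ directly.

For the mean, note that $\sum_{k\in\mathbf Z}kf_k^2r^{2k}$ is the average over $|w|=r$ of
$$wf'\bar f=e^{N\operatorname{Re}G}\left(wg'\bar g+\tfrac N2|g|^2\,wG'\right).$$
This is bounded on $\mathcal A$, because $1+w^2$ divides $g$. Let $r\uparrow1$, take real parts, and use $D<0$ where $\cos\phi<0$. It follows that $\sum_{k\in\mathbf Z}kf_k^2$ is at most the sum of the first two terms in (6). Finally, by (7) and (3),
$$\sum_{k<0}|k|f_k^2\le\sup_{j\ge1}j\Lambda^j\le\frac1{e\ell}\le\frac\kappa e .\qquad∎$$

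**Proof of Theorem 2.** Suppose $R_\Lambda(\mu)\le\epsilon=e^{-L}$ and $m(\mu)<\infty$. By Jensen's inequality and Lemma 10, for real $r\in\Omega$,
$$2m(\mu)\log r\le\log p_\mu(r^2)\le L(G(r)-1).$$
Divide by $2\log r<0$ and let $r\uparrow1$. By (4), $m(\mu)\ge\kappa L=n_0$.

For the upper bound, take
$$N=\log(5/\epsilon),\qquad d=\lceil5n_1^{1/3}\rceil,\qquad h_k=\sqrt{2/d}\,\sin\frac{(k+1)\pi}d\quad(0\le k\le d-2).$$
Since $n_1\ge3/\pi$, we have $n_1^{1/3}>0.98$ and $d\ge5$. Thus $\mathcal E=2-2\cos(\pi/d)\le\pi^2/d^2<0.4$. By (5), $\alpha\ge0.6$ and $\alpha^{-1/2}\le1+\frac34\mathcal E\le1.3$. Lemma 11 now gives
$$Z\ge0.6e^N-1\ge0.4e^N=2/\epsilon ,$$
so $R_\Lambda(\mu)\le\epsilon$.

Since $w^dg(1/w)=g(w)$, we have $\operatorname{Re}(wg'\bar g)=\frac d2|g|^2$ on the unit circle. So the first term in (6) equals $dS/2$. By Lemma 9(ii),
$$\langle|g|^2D\rangle_+\le\kappa\langle|g||h|\rangle_+\le\kappa\sqrt\alpha .$$
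Using $\alpha e^N\le S\le Z+1$, we obtain
$$m(\mu)\le\Big(\frac d2+\frac{\kappa N}{\sqrt\alpha}\Big)\Big(1+\frac1Z\Big)+\frac\kappa{eZ}.$$
Here $Z\ge2$ and $N/Z\le2.5Ne^{-N}\le\frac12\log5$. Therefore $N/(Z\sqrt\alpha)+1/(eZ)\le1.3$. As $\kappa(N+1.3)\le n_1$, we conclude that
$$m(\mu)\le n_1+\frac34d+\frac{3\pi^2n_1}{4d^2}\le n_1+4.05\,n_1^{1/3}+0.75\le n_1+5n_1^{1/3}.\qquad∎$$

The lower bound in Theorem 3 rests on the following inequality. We prove it through a quadrature formula at the zeros of $\mathrm{Ai}$. Formulas of this kind appear in Levin and Lubinsky (2009); we derive the version we need.

**Lemma 12.** *Let $Y$ be an integrable real random variable. Suppose that whenever $\operatorname{Re}s>0$, $e^{sY}$ is integrable and $|\mathbf Ee^{sY}|\le|e^{s^3/12}|$. Then $\mathbf EY\le-a$.*

**Proof.** Fix $\delta>0$ and let $Y'=Y-\delta$. The function $\mathbf Ee^{sY'}$ has Gaussian decay on each line $\operatorname{Re}s=c>0$. By Fourier inversion, $Y'$ has the density
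$$\nu(z)=\frac1{2\pi i}\int_{\operatorname{Re}s=c}e^{-sz}\,\mathbf Ee^{sY'}\,ds .$$
This formula defines an entire function, which is independent of $c$ and non-negative on $\mathbf R$.

For $z\notin(-\infty,0]$, use principal powers and put $\xi=\operatorname{Re}\sqrt z>0$. Integrate along $s=2\sqrt z+it$, $t\in\mathbf R$. On this line,
$$s^3/12-sz=-\tfrac43z^{3/2}-\tfrac12\sqrt z\,t^2-it^3/12 .$$
It follows that
$$|\nu(z)|\le(2\pi\xi)^{-1/2}e^{-2\delta\xi}\,\big|e^{-\frac43z^{3/2}}\big| .\tag{8}$$

Let $W_\pm=\mathrm{Bi}/\mathrm{Ai}\mp i$. By the connection formula (DLMF §9.2),
$$|W_\pm(z)|=2\,|\mathrm{Ai}(ze^{\mp2\pi i/3})|\,/\,|\mathrm{Ai}(z)| .$$
We use two standard expansions for large $|z|$ (DLMF §9.7):
$$\mathrm{Ai}(z)\sim\tfrac12\pi^{-1/2}z^{-1/4}e^{-\frac23z^{3/2}},\qquad|\arg z|\le2\pi/3,$$
$$\mathrm{Ai}(z)=\pi^{-1/2}(-z)^{-1/4}\left[\cos(\zeta-\tfrac\pi4)+O\big(e^{|\operatorname{Im}\zeta|}/|\zeta|\big)\right],\qquad|\arg(-z)|\le\pi/3 .$$
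In the second, $\zeta=\frac23(-z)^{3/2}$, so that $\operatorname{Re}\zeta\ge0$ and $e^{|\operatorname{Im}\zeta|}=|e^{-\frac23z^{3/2}}|$.

Define $r_j$ by $\frac23r_j^{3/2}=(j+\frac14)\pi$. When $|z|=r_j$, the point $\zeta$ is at least $\pi/4$ from every zero of $\cos(\zeta-\frac\pi4)$. So for large $j$, $|\mathrm{Ai}(z)|$ is at least a constant times $|z|^{-1/4}|e^{-\frac23z^{3/2}}|$ on the whole circle $|z|=r_j$. The same bound holds at $z=\pm iy$ for large $y$. Applying the first expansion to the numerator of $|W_\pm|$ and using (8), we get
$$|\nu(z)W_\pm(z)|\le C\,\xi^{-1/2}e^{-2\delta\xi}\tag{9}$$
at all these points with $\pm\operatorname{Im}z>0$.

Now fix a large $y$, and let $Q(z)=y^2(z+a)/(z^2+y^2)$. We integrate $\nu Q\,\mathrm{Bi}/\mathrm{Ai}$ around $|z|=r_j$. The zeros $a_k$ of $\mathrm{Ai}$ are real and simple, with $a_k\le-a$. Since $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}=1/\pi$, the residue of $\mathrm{Bi}/\mathrm{Ai}$ at $a_k$ is $-1/(\pi\mathrm{Ai}'(a_k)^2)$.

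Write $\mathrm{Bi}/\mathrm{Ai}=W_++i$ on the upper semicircle and $\mathrm{Bi}/\mathrm{Ai}=W_--i$ on the lower one. On the circle, $Q=O(1/r_j)$ and $\xi=\sqrt{r_j}\cos(\frac12\arg z)$. So by (9), the terms containing $W_\pm$ contribute $O(r_j^{-1/4})$. In the terms $\pm i\nu Q$, deform each semicircle to the real axis, collecting the residue at $\pm iy$. The residue theorem then gives, as $j\to\infty$,
$$\int_{-r_j}^{r_j}\nu Q\,dx=\sum_{|a_k|<r_j}\frac{\nu(a_k)Q(a_k)}{\mathrm{Ai}'(a_k)^2}-\pi\sum_\pm\operatorname*{Res}_{z=\pm iy}(\nu QW_\pm)+o(1).$$

Every term of the first sum is at most 0, since $\nu(a_k)\ge0\ge Q(a_k)$. The residues of $Q$ are $O(y^2)$, and $\xi=\sqrt{y/2}$ at $\pm iy$. Hence (9) yields
$$\mathbf E\,Q(Y')\le C'y^2e^{-\delta\sqrt{2y}},$$
with $C'$ independent of $y$. Let $y\to\infty$. Since $|Q(x)|\le|x+a|$ on $\mathbf R$, dominated convergence gives $\mathbf EY'+a\le0$. Finally, let $\delta\to0$. ∎

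**Proof of Theorem 3.** Write $L=\log(1/\epsilon)$ and $M=(\beta n_0)^{1/3}$, so that $M\to\infty$.

*Lower bound.* Suppose it fails. Then for some $A<a$, along a sequence $\epsilon\to0$, there are distributions $\mu$ with $R_\Lambda(\mu)\le\epsilon$ and $m(\mu)\le n_0+AM$. Let $T\sim\mu$ and $Y_\epsilon=(n_0-T)/M$, so that $\mathbf EY_\epsilon\ge-A$.

Fix $s$ with $\operatorname{Re}s>0$. For small $\epsilon$, the point $w=e^{-s/(2M)}$ lies in $\Omega$, and (4) gives
$$L(G(w)-1)=-\frac{n_0s}M+\frac{s^3}{12}+O(M^{-2}).$$
By Lemma 10,
$$|\mathbf Ee^{sY_\epsilon}|=\big|e^{sn_0/M}p_\mu(w^2)\big|\le(1+o(1))\,|e^{s^3/12}| .$$

Taking $s$ real, we see that each positive exponential moment of $Y_\epsilon$ stays bounded. So the positive parts $Y_\epsilon^+$ are uniformly integrable, as are the variables $e^{sY_\epsilon}$ for each fixed $s$ with $\operatorname{Re}s>0$. Since $\mathbf EY_\epsilon\ge-A$, the means $\mathbf E|Y_\epsilon|$ are bounded too. A subsequence therefore converges in distribution to some $Y$ satisfying the hypotheses of Lemma 12. Fatou's lemma, applied to the negative parts, gives $\mathbf EY\ge-A>-a$. This contradicts Lemma 12.

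*Upper bound.* Fix a real $\psi\in C_c^\infty(0,\infty)$ with $\int\psi^2=1$. In (2), take $N=\log(5/\epsilon)$ and $h_k\propto\psi(k/M)$. By Riemann sums and Taylor's theorem,
$$\sum_kkh_k^2\sim M\!\int x\psi^2,\qquad\mathcal E\sim M^{-2}\!\int\psi'^2,\qquad\langle|1-w|^4|h|^2\rangle=O(M^{-4}).$$
So $\alpha=1-O(M^{-2})$. As in the proof of Theorem 2, $R_\Lambda(\mu)\le\epsilon$ for small $\epsilon$.

By Lemma 9(ii), $\cos^2\phi\,(D(\phi)-\kappa)\le\kappa\beta|1-w|^2+C|1-w|^4$ for $|\phi|<\pi/2$. Hence
$$\langle|g|^2D\rangle_+\le\kappa\alpha+\kappa\beta\mathcal E+O(M^{-4}).$$
Also $g_k^2\le\frac12(h_k^2+h_{k-2}^2)$, and $\langle|g|^2\rangle_-\le\mathcal E$ by (5). So the first term in (6), divided by $e^N$, is at most
$$\sum_kkg_k^2+\langle|g||g'|\rangle_-\le\sum_kkh_k^2+1+\sqrt{\mathcal E}\,\deg g=\sum_kkh_k^2+O(1).$$
Dividing (6) by $Z\ge\alpha e^N-1$, we obtain
$$m(\mu)\le\kappa N(1+\beta\mathcal E)+\sum_kkh_k^2+O(1)=n_0+M\Big(\int(\psi'^2+x\psi^2)\,dx+o(1)\Big).$$
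The function $\mathrm{Ai}(x-a)$ solves $-\psi''+x\psi=a\psi$, vanishes at 0, and decays rapidly. Approximating it by functions in $C_c^\infty(0,\infty)$ and normalising makes the integral arbitrarily close to $a$. ∎

**Proof of Corollary 4.** The value of the supremum follows from Theorem 2. Suppose $\mu$ attains it. Then $\mu^{*j}$ has mean $jm(\mu)$ and $R_\Lambda(\mu^{*j})=e^{-jm(\mu)/\kappa}$. So $n_\Lambda(\epsilon)\le n_0$ along a sequence $\epsilon\to0$, contradicting Theorem 3. ∎

**Proof of Theorem 6.** Let
$$x(z)=1+\frac{2(z-\Lambda)^2}{(1+\Lambda)^2z},$$
so that $x(1)=1+2/V^2=\cosh\gamma$. Write $b=b(\Lambda)$. Then $x$ is a Joukowski map (affine if $\Lambda=0$), with $x(\Lambda e^{i\phi})=1-b+b\cos\phi$. It takes $\{|z|>\Lambda\}$ one-to-one onto $\mathbf C\setminus[1-2b,1]$, and takes $[-1,-\Lambda)$ onto $[-1,1-2b)$. Hence it maps $\mathbf C\setminus K_\Lambda$ onto $\mathbf C\setminus[-1,1]$.

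The branch of $\Phi=x+\sqrt{x^2-1}$ with $|\Phi|>1$ is therefore holomorphic off $K_\Lambda$, with a simple pole at infinity and $\Phi(1)=e^\gamma$. If $\deg p_\mu\le n$, then Proposition 1 and the maximum principle for $p_\mu/\Phi^n$ give $e^{-\gamma n}\le R_\Lambda(\mu)$. (This is the Bernstein-Walsh argument.)

For the upper bound, let $\mathsf P_n$ be the Legendre polynomial, and write $\mathsf P_n(x(z))=\sum_{k=-n}^nc_kz^k$. Suppose first that $\Lambda>0$. The addition theorem (DLMF §14.18) states that
$$\mathsf P_n(\cos^2t+\sin^2t\cos\phi)=\sum_{k=-n}^n\frac{(n-|k|)!}{(n+|k|)!}\,\mathsf P_n^{|k|}(\cos t)^2\,e^{ik\phi},$$
where the $\mathsf P_n^k$ are the associated Legendre functions. Take $\sin^2t=b$. We see that the numbers $c_k\Lambda^k$ are non-negative, are symmetric in $k$, and sum to 1.

Let $F(z)=\sum_{k\ge0}c_kz^k$. Then $|F|\le1$ on $[-\Lambda,\Lambda]$. On $[-1,-\Lambda]$ we have $|\mathsf P_n(x(z))|\le1$, and the omitted terms total at most $1/2$ in absolute value. So $|F|\le3/2$ there. Since $c_{-k}=\Lambda^{2k}c_k\le c_k$ for $k\ge0$,
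$$F(1)\ge\tfrac12\mathsf P_n(\cosh\gamma)=\tfrac12\,4^{-n}\sum_{j=0}^n\binom{2j}j\binom{2n-2j}{n-j}e^{(n-2j)\gamma}\ge\frac{e^{\gamma n}}{4\sqrt n},$$
where the last step keeps only the term $j=0$.

If $\Lambda=0$, then $F(z)=\mathsf P_n(1+2z)=\sum_k\binom nk\binom{n+k}kz^k$, and the same bounds hold. In both cases, take $p_\mu=F/F(1)$. ∎

**Proof of Theorem 7.** Let $G_0(w)=\frac4\pi\arctan w$, and let $\Omega_0$ be the open right half of the unit disc. Note that $1-G_0(\sqrt\Lambda)=\frac2\pi\arcsin(1/V)$, and that $R_\Lambda(\mu)=\max(R_0(\mu),p_\mu(\Lambda))$. The first assertion therefore follows from Lemma 10 for the class $\mathcal C_0$, evaluated at $w=\sqrt\Lambda$. (The cases $\Lambda=0$ and $R_0(\mu)=1$ are trivial.)

For the second assertion we may assume $\Lambda>0$, and only the upper bound on the rate remains. Let $L_j=-\log R_0(\mu_j)$ and
$$v_j(w)=L_j^{-1}\log|p_{\mu_j}(w^2)|+1-\operatorname{Re}G_0(w).$$
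These functions are subharmonic on $\Omega_0$, and non-positive by Lemma 10. By Jensen's inequality, for $0<r<1$,
$$\liminf_jv_j(r)\ge\tfrac2\pi\log r+1-G_0(r),\tag{10}$$
and the right side is $o(1-r)$ as $r\uparrow1$.

In particular, no subsequence tends to $-\infty$ locally uniformly. So every subsequence has a further subsequence converging almost everywhere to a subharmonic $v\le0$, with $v\ge\limsup v_j$ everywhere (Hörmander, 1994, Theorems 3.2.12 and 3.2.13). If $v\not\equiv0$, then Hopf's boundary lemma gives $v(r)\le-c(1-r)$ near $r=1$ for some $c>0$, contradicting (10). Thus $v\equiv0$.

Now $R_\Lambda(\mu_j)\ge|p_{\mu_j}(w^2)|$ for $|w|<\sqrt\Lambda$. Choosing points of convergence $w$ that approach $\sqrt\Lambda$, we get
$$\liminf_j L_j^{-1}\log R_\Lambda(\mu_j)\ge G_0(\sqrt\Lambda)-1$$
along the subsequence. Since $L_j/m(\mu_j)\to\pi$, the result follows. ∎

**Proof of Theorem 8.** If $\rho(\cdot)\le2\pi(\cdot)$, then $u=d\rho/d\pi-1$ has mean zero and $|u|\le1$. Hence
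$$\|\rho P^\mu-\pi(\cdot)\|_{TV}\le\tfrac12\|p_\mu(P_0)u\|_{L^2(\pi)}\le\tfrac12R_\Lambda(\mu).$$
So any $\mu$ with $R_\Lambda(\mu)\le2\epsilon$ gives an $\epsilon$-accurate sampler that makes $T\sim\mu$ draws.

Conversely, fix an $\epsilon$-accurate sampler. Run it with $\rho$ and every $P(x,\cdot)$ uniform on $[0,1)$, so that it sees i.i.d. uniform states. This chain belongs to $\mathcal C_\Lambda$. The links $i\mapsto j(i)$ form a tree rooted at 0. Let $T$ be the depth of the output in this tree, and let $\mu$ be the law of $T$. Since $T$ is at most the number of draws, both assertions follow once we show that $R_\Lambda(\mu)\le2\epsilon$.

Fix $\lambda\in[-1,\Lambda]$, and divide $[0,1)$ into $J$ equal cells. Let $\chi:[0,1)\to\{\pm1\}$ be constant on each half of each cell, with opposite signs on the two halves. Choose the signs of the left halves by independent fair coin tosses. Set
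$$P_\chi(x,dy)=(1+\lambda\chi(x)\chi(y))\,dy,\qquad\rho_\chi(dy)=(1+\chi(y))\,dy .$$
This kernel is reversible for the uniform distribution, and has non-trivial spectrum $\{0,\lambda\}$. The initial density is at most 2. So the accuracy guarantee applies for every $\chi$.

We compare two experiments. Each records the seed, the states $X_i$, and signs $\tau_i$.

1. Draw $\chi$, run the sampler on $(P_\chi,\rho_\chi)$, and set $\tau_i=\chi(X_i)$. Since $\int\chi=0$, accuracy shows that the sign of the output has mean at most $2\epsilon$ in absolute value.
2. Run the sampler on i.i.d. uniform states. Set $\tau_0=1$ and $\tau_i=\eta_i\tau_{j(i)}$, where the $\eta_i$ are i.i.d. signs of mean $\lambda$, independent of the run. The sign of the output has mean $\mathbf E\lambda^T=p_\mu(\lambda)$.

Given the seed, consider a complete record with $q$ draws, consistent with the sampler's rule, whose states lie in $q+1$ different cells. The values of $\chi$ at fixed points in different cells are independent fair signs. So in both experiments the record has density
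$$2^{-q-1}(1+\tau_0)\prod_{i=1}^q(1+\lambda\tau_{j(i)}\tau_i).$$

In the second experiment, the run almost surely contains finitely many states, all distinct, and its law does not depend on $J$. Such records therefore have total probability tending to 1 as $J\to\infty$. Hence the total variation distance between the two experiments tends to 0, and $|p_\mu(\lambda)|\le2\epsilon$. ∎
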